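# How Much Branching Do Linear Relaxations of Dense Quadratic Programs Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al-Khayyal, Larsen and Van Voorhis relax a quadratically constrained quadratic program by setting $y=Qx$ and linearizing the products $x_jy_j$. They branch on $x$. We study the number of nodes needed to reach error $\epsilon n^2$ when there are $n$ variables in $[-1,1]$ and all matrix entries are at most 1 in absolute value. With $P$ quadratic constraints, each allowed the same error, branching on $y$ in the same linear program needs at most $(2e(1+\epsilon^2n(P+1)))^{1/\epsilon^2}$ nonempty leaves. Our main result is a matching lower bound. For almost all bilinear objectives given by a sign matrix, every tree that branches on arbitrary hyperplanes and uses the reformulation-linearization bound of order $D$ has at least $(\epsilon^2n)^{c/(D\epsilon)^2}$ leaves. Here $c>0$ is an absolute constant and $\sqrt{500/n}\le\epsilon\le c/D$. On these instances, branching on $x$ alone needs exponentially many leaves, while a number of overlapping cells independent of $n$ would suffice. The lower bounds do not apply to semidefinite or eigenvalue relaxations.

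**Key words:** Quadratic programming, reformulation-linearization technique, branch and bound, lower bounds, global optimization.

## 1. Introduction

Models of pooling, layout and modular design contain products of continuous variables. They are commonly solved by replacing each product with its linear envelopes [1, 15] and subdividing the domain until the envelopes are accurate. A designer who finds such a method too slow can strengthen the linear program or allow more general subdivisions. This paper measures what the two remedies can achieve together on dense problems.

Both have received much attention. Sherali and Tuncbilek [20] strengthen the linear program by multiplying constraints together and linearizing the result; this is the reformulation-linearization technique (RLT). Al-Khayyal, Larsen and Van Voorhis [2] use a much smaller program, with only $n$ products for each quadratic function, and subdivide the range of $x$. Recent branching rules include those of Nohra *et al.* [17] and Dey *et al.* [9]. On the negative side, Boland *et al.* [5] use random signs to show that the gap of the termwise envelopes can exceed that of the convex hull by a factor of order $\sqrt n$. Their result concerns the relaxation before branching. Dey, Dubey and Molinaro [8] prove lower bounds for trees with general disjunctions, in the setting of integer linear programs.

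We consider the problem of [2], with the variables scaled to $\Omega=[-1,1]^n$:

$$
(GQP)\qquad
\begin{aligned}
v^*=\min\ & f(x)=x^TQ^0x+c^0x\\
\text{s.t. }& x^TQ^px+c^px\le b^p,\qquad p=1,\dots,P,\\
& x\in S\cap\Omega .
\end{aligned}
$$

Here $S$ is a polyhedron and the problem is assumed feasible. If $|Q^p_{ij}|\le1$, Lemma 1 of [2] bounds the error of the relaxation by $2n^2$. We ask how large a tree is needed to reduce the error to $\epsilon n^2$.

This scale is familiar from approximation algorithms. Arora, Karger and Karpinski [3] reach it for 0–1 programs in time $n^{O(1/\epsilon^2)}$ by estimating $Qx$ from a sample and solving a linear program. Frieze and Kannan [11] obtain faster schemes for dense cut problems by matrix decomposition. For dense maximum cut, RLT of an order depending on $\epsilon$ suffices without branching [10].

We show that, for $P=0$, any fixed RLT order, and $\epsilon$ in the range given in the abstract, the best possible tree has worst-case size

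$$
(\epsilon^2n)^{\Theta(1/\epsilon^2)} .
$$

The upper bound uses only the small linear program of [2] and branches on its auxiliary variables. It realizes the idea and the running time of [3] within ordinary branch and bound. The lower bound is the main contribution. It allows any hyperplane at any node, and products of all linear inequalities valid at that node. To our knowledge, no matching bound was known for this class of methods.

The relaxations are described in Section 2 and the algorithm in Section 3. Section 4 presents the hard example and shows why a covering argument cannot give the lower bound. Section 5 proves the bound through a theorem on hyperplane partitions of the cube.

## 2. Linear Programming Relaxations

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The norms $|\cdot|_1$ and $|\cdot|_\infty$ are taken entrywise, and $\langle A,B\rangle=\sum A_{ij}B_{ij}$. Row $j$ of $Q^p$ is $Q^p_j$.

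Given bounds $m^p_j\le M^p_j$, the relaxation of [2] is

$$
(LP)\qquad
\begin{aligned}
\min\ &\textstyle\sum_j t^0_j+c^0x\\
\text{s.t. }&\textstyle\sum_j t^p_j+c^px\le b^p, && p=1,\dots,P,\\
& y^p=Q^px,\quad m^p\le y^p\le M^p, && p=0,\dots,P,\\
& x\in S\cap\Omega,
\end{aligned}
$$

together with the inequalities obtained by writing $t_j^p$ for $x_jy_j^p$ in

$$
(1\pm x_j)(y^p_j-m^p_j)\ge0,\qquad (1\pm x_j)(M^p_j-y^p_j)\ge0 .
$$

The envelopes of a product differ from it by at most a quarter of the area of the rectangle. Hence every feasible point of LP satisfies

$$
|t^p_j-x_jy^p_j|\le (M^p_j-m^p_j)/2. \tag{1}
$$

For the lower bounds we take $P=0$ and allow a much stronger relaxation. Call an affine function *valid* for a polytope $K$ if it is nonnegative on $K$. For an integer $D\ge2$, the *RLT bound of order $D$* is

$$
v_D(K)=\inf \mathcal L(f).
$$

The infimum is over linear functionals $\mathcal L$ on polynomials such that $\mathcal L(1)=1$ and $\mathcal L(g_1\cdots g_i)\ge0$ whenever $i\le D$ and $g_1,\dots,g_i$ are valid for $K$.

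If $K\subseteq S\cap\Omega$ and the bounds on $y$ hold on $K$, then the numbers $\mathcal L(x_j)$ and $\mathcal L(x_jQ^0_jx)$ give a feasible point of LP. So $v_2(K)$ is at least the value of LP. This remains true with the exact ranges of all variables over $K$, with any nonsymmetric matrix representing $f$, or with a separate variable for each $x_ix_j$.

The next lemma is our means of showing that $v_D$ is weak. Its induction is the one used for matching polynomials by Heilmann and Lieb [13].

LEMMA 1. *Let $x\in K$, and let $Z$ be a symmetric matrix such that*

$$
|\nabla g^TZ\,\nabla g'|\le4g(x)g'(x)\quad\text{for all } g,g' \text{ valid for } K. \tag{2}
$$

*Then $v_D(K)\le f(x)+\langle Q^0,Z\rangle/(16D)$.*

*Proof.* Put $\alpha=1/(16D)$. For a polynomial $\pi$ define

$$
\mathcal L(\pi)=\Big[\exp\Big(\tfrac\alpha2\sum_{i,j}Z_{ij}\partial_i\partial_j\Big)\pi\Big](x),
$$

which is a finite sum. Then $\mathcal L(1)=1$ and $\mathcal L(f)=f(x)+\alpha\langle Q^0,Z\rangle$. For affine $g$, the product rule gives $\mathcal L(g\pi)=g(x)\mathcal L(\pi)+\alpha\mathcal L(\nabla g^TZ\nabla\pi)$.

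Take at most $D$ valid functions $g_i$, and put $u(I)=\mathcal L(\prod_{i\in I}g_i)$. For $i\in I$,

$$
u(I)=g_i(x)\,u(I\setminus\{i\})+\alpha\sum_{j\in I\setminus\{i\}}(\nabla g_i^TZ\nabla g_j)\,u(I\setminus\{i,j\}).
$$

If $g_i(x)=0$ for some $i\in I$, then $u(I)=0$ by (2). Otherwise scale so that every $g_i(x)=1$. We claim that $u(I)\ge u(I\setminus\{i\})/2>0$. By induction on $|I|$ we have $0<u(I\setminus\{i,j\})\le2u(I\setminus\{i\})$. The recursion then gives $u(I)\ge(1-8\alpha D)\,u(I\setminus\{i\})$, which is the claim. q.e.d.

We will twice use a standard duality formula. For a subspace $V$ and two norms with duals $\|\cdot\|_a^*$ and $\|\cdot\|_b^*$,

$$
\max\{\langle u,h\rangle:h\in V,\ \|h\|_a\le1,\ \|h\|_b\le1\}
=\min\{\|u_1\|_a^*+\|u_2\|_b^*:u-u_1-u_2\perp V\}. \tag{3}
$$

Put

$$
C(V,r)=\{h\in V:\ |h|_\infty\le\tfrac12,\ |h|\le r\}.
$$

LEMMA 2. *Suppose $x+C(V,r)\subseteq K$ with $r\ge1$. Then (2) holds for every symmetric $Z$ with range in $V$, $|Z|_\infty\le1$ and $\|Z\|\le r$.*

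*Proof.* If $g$ is valid, then $g(x)\ge\max\{\nabla g^Th:h\in C(V,r)\}$, because $C(V,r)$ is symmetric. By (3), $\nabla g=u_0+u_1+u_2$ with $Zu_0=0$ and $\frac12|u_1|_1+r|u_2|\le g(x)$. Decompose $\nabla g'$ in the same way. Bounding the four resulting terms gives

$$
|\nabla g^TZ\nabla g'|\le(|u_1|_1+r|u_2|)(|u'_1|_1+r|u'_2|)\le4g(x)g'(x).\qquad\text{q.e.d.}
$$

A *branching tree* is a finite binary tree of polytopes with root $S\cap\Omega$, in which the children of a node $K$ are $K\cap\{a^Tx\le\beta\}$ and $K\cap\{a^Tx\ge\beta\}$. The hyperplanes are arbitrary and may depend on the instance in any way. The *size* of the tree is its number of nonempty leaves. For $P=0$, the tree is an *$(\epsilon,D)$-certificate* if every nonempty leaf satisfies

$$
v_D(K)\ge v^*-\epsilon n^2 .
$$

A method using these bounds must produce such a tree to close the gap to $\epsilon n^2$, even if it is given an optimal solution in advance.

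REMARK. Branching on variables, branching on eigenvector directions and bisection of simplices are all included. Cutting off a part of a node whose bound is already good enough counts as one branching.

## 3. A Branch and Bound Algorithm

Fix $0<\epsilon\le1$ and put $\delta^p_j=\epsilon\sqrt n\,|Q^p_j|$. A node consists of bounds $(m,M)$ and a reference point $\hat x$, which need not be feasible. Its polytope is $\{x\in S\cap\Omega:m^p\le Q^px\le M^p\text{ for all }p\}$. The bounds on $x$ are never changed.

1. Put $z^*:=\infty$. Let LIST contain the single node with $M^p_j=-m^p_j=|Q^p_j|_1$ and $\hat x=0$.
2. If LIST is empty, stop and return $(x^*,z^*)$.
3. Remove any node from LIST and solve its LP. If LP is infeasible or has value at least $z^*$, go to Step 2. Otherwise let $(x,y,t)$ be an optimal solution.
4. If $|t^p_j-x_jy^p_j|\le\delta^p_j$ for all $j,p$, let $z^*$ be the value of LP, put $x^*:=x$, and go to Step 2.
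5. Choose a pair $(j,p)$ that fails this test. Put $\hat y=Q^p_j\hat x$ and $u=(Q^p_j)^T/|Q^p_j|$. Add to LIST three children, obtained by intersecting the range of $y^p_j$ with
$$
(-\infty,\hat y-\delta^p_j],\qquad[\hat y-\delta^p_j,\hat y+\delta^p_j],\qquad[\hat y+\delta^p_j,\infty).
$$
Their reference points are $\hat x-\epsilon\sqrt n\,u$, $\hat x$ and $\hat x+\epsilon\sqrt n\,u$, respectively. Go to Step 2.

The update of $\hat x$ is a perceptron step. The proof below uses Novikoff's mistake bound [18] and then counts sequences of mistakes, as is done in online learning [4].

THEOREM 1. *Let $E_p=\epsilon\sqrt n\sum_j|Q^p_j|$, which is at most $\epsilon n^2$ if $|Q^p|_\infty\le1$. The algorithm returns $x^*\in S\cap\Omega$ with*

$$
f(x^*)-E_0\le z^*\le v^*,\qquad x^{*T}Q^px^*+c^px^*\le b^p+E_p\quad(p=1,\dots,P).
$$

*With $T=n(P+1)$ and $k=\lfloor\epsilon^{-2}\rfloor$, its number $N$ of nonempty leaves satisfies*

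$$
N\le2^k\binom{T+k}{k}\le\big(2e(1+\epsilon^2T)\big)^{1/\epsilon^2},
$$

*and it solves at most $1+3(T+k)N$ linear programs.*

*Proof.* Once a path enters the middle child for a pair $(j,p)$, that pair always passes the test in Step 4, by (1). So a path has at most $T$ middle steps, and it ends if it has used all of them.

If $x$ lies in the upper child, then $u^T(x-\hat x)\ge\epsilon\sqrt n$, and therefore

$$
|x-\hat x-\epsilon\sqrt n\,u|^2\le|x-\hat x|^2-\epsilon^2n .
$$

The lower child is symmetric. At the root $|x-\hat x|^2\le n$, so a path to a nonempty node has at most $k$ outer steps.

Let $N(T,k)$ be the largest number of nonempty leaves under these two budgets. Then $N(0,k)=N(T,0)=1$ and $N(T,k)\le N(T-1,k)+2N(T,k-1)$, which gives the bound on $N$. Every branched node lies on a path of length at most $T+k$ to a nonempty leaf. This gives the count of linear programs.

Some leaf contains an optimal solution of GQP, and its LP has value at most $v^*$. After that leaf is processed, $z^*\le v^*$. The other inequalities follow by summing the test in Step 4 over $j$. q.e.d.

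Suppose $P=0$ and $|Q^0|_\infty\le1$. Every nonempty leaf has LP value at least the final $z^*$, and $z^*\ge v^*-\epsilon n^2$. A three-way split is two binary splits, so the algorithm produces an $(\epsilon,D)$-certificate for every $D\ge2$. Its size is at most $(\epsilon^2n)^{2/\epsilon^2}$ when $\epsilon^2n\ge500$.

## 4. An Example

Let $s=\lfloor n/2\rfloor$ and $x=(w,z)$ with $w,z\in\mathbb R^s$. If $n$ is odd, the last variable is unused and matrices are padded with zeros. For a matrix $B\in\{-1,1\}^{s\times s}$, consider

$$
(E)\qquad \min\{x^TQx:\ x\in\Omega\},\qquad Q=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}.
$$

This is the bilinear shape of the test objectives in [2]. We need $B$ to remain hard after restriction to any subspaces of small codimension. This is a form of matrix rigidity, and we prove it by counting, in the spirit of Valiant [21].

We use the following theorem of Guruswami and Sinop [12]. If a matrix is within Frobenius distance $d$ of a matrix of rank at most $k$, then it has at most $2k$ columns such that the squared distances of all columns from their span sum to at most $2d^2$.

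LEMMA 3. *There is an absolute constant $0<\eta\le1/24$ such that a uniformly random $B$ has the following properties with probability tending to 1 as $s\to\infty$.*

*(a) $\|B\|\le3\sqrt s$.*

*(b) For all subspaces $V',V''\subseteq\mathbb R^s$ of codimension at most $\eta s$, there is a matrix $Y$ with columns in $V'$ and rows in $V''$ such that*

$$
|Y|_\infty\le1,\qquad\|Y\|\le\sqrt s,\qquad\langle B,Y\rangle\ge\eta s^2 .
$$

*Proof.* Part (a) holds because $\|B\|/\sqrt s\to2$ in probability [22].

Suppose (b) fails for $V',V''$, and let $\Pi',\Pi''$ be the orthogonal projections onto them. By (3),

$$
B=B_0+B_1+B_2,\qquad \Pi'B_0\Pi''=0,\qquad |B_1|_1+\sqrt s\,\|B_2\|_*\le\eta s^2,
$$

where $\|\cdot\|_*$ is the sum of the singular values. The rank of $B_0$ is at most $2\eta s$.

Round the entries of $B_1$ toward zero to obtain an integer matrix $A$. Then $|A|_1\le\eta s^2$ and $\|B_1-A\|_F^2\le\eta s^2$. At most $\eta s$ singular values of $B_2$ exceed $\sqrt s$, and the squares of the others sum to at most $\eta s^2$. So $B-A$ is within Frobenius distance $2\sqrt\eta\,s$ of a matrix of rank at most $3\eta s$.

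By [12], there is a set $I$ of at most $6\eta s$ columns of $B-A$ such that the squared distances from their span sum to at most $8\eta s^2$. More than half of the columns are then within distance $4\sqrt{\eta s}$ of the span. A set $I'$ of at least $s/4$ of these is disjoint from $I$.

Now fix $A,I,I'$ and condition on the columns of $B$ in $I$. Each column of $B$ in $I'$ must lie within $4\sqrt{\eta s}$ of a fixed affine subspace of dimension at most $6\eta s$. We count the sign vectors that do so. Their projections onto the subspace lie in a ball of radius $\sqrt s$, which can be covered by $(3/\sqrt\eta)^{6\eta s}$ balls of radius $\sqrt{\eta s}$. Two such sign vectors that project into the same ball are within $10\sqrt{\eta s}$ of each other, so they differ in at most $25\eta s$ places. Their total number is therefore at most

$$
(3/\sqrt\eta)^{6\eta s}\sum_{i\le25\eta s}\binom si\le2^{s/2}
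$$

when $\eta$ is small. The columns are independent, so the probability for fixed $A,I,I'$ is at most $2^{-s^2/8}$.

With $q=\lfloor\eta s^2\rfloor$, there are at most $2^q\binom{s^2+q}{q}\le2^{s^2/16}$ choices of $A$, again for small $\eta$. There are at most $4^s$ choices of $I,I'$. Hence (b) fails with probability at most $4^s2^{-s^2/16}$. q.e.d.

From now on, $B$ satisfies (a) and (b), and $\epsilon^2n\ge500$. Then $|f|\le6s^{3/2}$ on $\Omega$. Since $n\le3s$, we also have $12s^{3/2}<\epsilon s^2$ and $\epsilon n^2\le9\epsilon s^2$. Suppose that (2) holds at a point of $K$ for a matrix $Z$ with

$$
\langle Q,Z\rangle\le-160D\epsilon s^2. \tag{4}
$$

Lemma 1 then gives $v_D(K)\le6s^{3/2}-10\epsilon s^2<v^*-\epsilon n^2$. So no leaf of an $(\epsilon,D)$-certificate admits both (2) and (4).

PROPOSITION 1. *For problem E the following hold.*

*(i) An $(\epsilon,D)$-certificate that branches only on the variables $x_j$ has size at least $(80D\epsilon)^{-s}$.*

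*(ii) For fixed $\epsilon\le1$ and all large $n$, the cube $\Omega$ is covered by at most $(5e/\epsilon)^{18/\epsilon^2}$ polytopes of the form $\{x\in\Omega:m\le Qx\le M\}$, on each of which LP has value at least $v^*-\epsilon n^2$.*

*Proof.* (i) If the size is $N$, some leaf is a box with at least $1/N$ of the volume of $\Omega$. Let $d_j$ be its half-widths, and put $Z_{ij}=-d_id_jQ_{ij}$. At the center $x$ of the box, every valid $g$ satisfies $g(x)\ge\sum_jd_j|\partial_jg|$, so (2) holds. By the inequality of arithmetic and geometric means,

$$
\langle Q,Z\rangle=-2\Big(\sum_{i\le s}d_i\Big)\Big(\sum_{s<j\le2s}d_j\Big)\le-2s^2N^{-1/s}.
$$

Since (4) must fail, $N^{-1/s}<80D\epsilon$.

(ii) On $\Omega$ we have $|Qx|^2\le9n^2/2$. So at most $k=\lfloor18/\epsilon^2\rfloor$ coordinates of $y=Qx$ exceed $\epsilon n/2$ in absolute value. Divide the indices into $q=\lceil4k/\epsilon\rceil$ groups of size at most $2n/q$. For each choice of $k$ groups, impose $|y_j|\le n$ in those groups and $|y_j|\le\epsilon n/2$ elsewhere. These $\binom qk\le(5e/\epsilon)^k$ polytopes cover $\Omega$. In each of them at most $\epsilon n/2$ indices have the wide range, so by (1) the error of LP is at most $\epsilon n^2$. q.e.d.

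By part (ii), an argument that uses only the fact that the leaves cover $\Omega$ cannot give a bound that grows with $n$. This excludes the usual comparisons of volume and counts of separated points.

## 5. A Lower Bound for Arbitrary Branching

In this section $S=\mathbb R^n$. We compare each node with a convex set that may extend far outside the cube, and measure that set with a wide Gaussian distribution. Only a mean is required to stay in the cube.

Fix $\lambda\ge e^2$, and let $\gamma$ be the Gaussian measure with mean 0 and covariance $\lambda I$. For a nonempty open convex set $\Lambda\subseteq\mathbb R^n$, define

$$
\psi_\Lambda(\theta)=\ln\int_\Lambda e^{\theta^Tu}\,d\gamma(u),\qquad
J_\Lambda(x)=\sup_\theta\,\{\theta^Tx-\psi_\Lambda(\theta)\}.
$$

This is a Gaussian version of the entropic barrier of Bubeck and Eldan [7]. Combining Gaussian measure with faces of the cube is familiar from discrepancy theory [19].

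We use three standard facts.

- The function $J_\Lambda$ is convex and lower semicontinuous. It is smooth on $\Lambda$ and infinite elsewhere. For $x\in\Lambda$ and $\theta=\nabla J_\Lambda(x)$, the supremum is attained at $\theta$, and the probability measure
$$
d\nu_x(u)=e^{\theta^Tu-\psi_\Lambda(\theta)}\,1_\Lambda(u)\,d\gamma(u)
$$
has mean $x$ [6, Chapter 3]. Also $J_\Lambda(x)\ge J_{\mathbb R^n}(x)=|x|^2/(2\lambda)$.
- Marginals of log-concave functions are log-concave (see [14]).
- Every real random variable $X$ with a log-concave distribution satisfies $(\mathbb EX^2)^{1/2}\le C_0\,\mathbb E|X|$, with $C_0$ absolute (see [14]).

A *witness* for a node $K$ consists of an open convex set $\Lambda$, a face $F$ of $\Omega$, an affine subspace $A$, and a point $x$, such that

$$
x\in\Lambda\cap F\cap A\subseteq K .
$$

Its *cost* is $J_\Lambda(x)+\operatorname{codim}A$. Let $\Phi(K)$ be the infimum of the costs of witnesses, with $\Phi(K)=\infty$ if there is none. The witness $(\mathbb R^n,\Omega,\mathbb R^n,0)$ shows that $\Phi(\Omega)=0$.

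The key point is that if one child is expensive to reach, then it is cheap to exclude.

LEMMA 4. *There is an absolute constant $\kappa>0$ such that, whenever a hyperplane splits $K$ into $K_1$ and $K_2$,*

$$
e^{-\kappa\Phi(K_1)}+e^{-\kappa\Phi(K_2)}\ge e^{-\kappa\Phi(K)} .
$$

*Proof.* Take a witness $(\Lambda,F,A,x)$ for $K$ of cost $\phi$, and write $J=J_\Lambda$ and $\psi=\psi_\Lambda$. It suffices to prove the inequality with $\phi$ in place of $\Phi(K)$.

Replace $x$ by a minimizer of $J$ on the compact set $F\cap A$, and then replace $F$ by the smallest face containing $x$. This gives a witness of cost at most $\phi$. Put $\theta=\nabla J(x)$. Since $x$ is in the relative interior of $F$,

$$
\theta^T(u-x)=0\qquad\text{for all }u\in F\cap A. \tag{5}
$$

Label the children so that $x\in K_1=K\cap\{a^Tu\le\beta\}$, and put $W=F\cap A\cap\{a^Tu\ge\beta\}$. If $W$ misses $\Lambda$, the witness also serves for $K_1$, and we are done. Otherwise let $x'\in\Lambda$ minimize $J$ on $W$, and put $\Delta=J(x')-J(x)\ge0$.

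Intersecting $A$ with $\{a^Tu=a^Tx\}$ gives a witness for $K_1$ with point $x$. Intersecting it with $\{a^Tu=a^Tx'\}$ gives one for $K_2$ with point $x'$. Thus

$$
\Phi(K_1)\le\phi+1,\qquad\Phi(K_2)\le\phi+\Delta+1. \tag{6}
$$

We now improve the first estimate when $\Delta$ is large. Put $\theta'=\nabla J(x')$ and

$$
H=\{u:(\theta'-\theta)^T(u-x')\ge0\}.
$$

The optimality of $x'$ and (5) show that $W\subseteq H$. Let $U$ have distribution $\nu_x$, and put $p=\Pr(U\in H)$. By Markov's inequality and (5),

$$
p\le\exp\big(\psi(\theta')-\psi(\theta)-(\theta'-\theta)^Tx'\big)
=\exp\big(-\Delta+\theta^T(x'-x)\big)=e^{-\Delta}.
$$

For $\Delta>0$ the set $\Lambda'=\Lambda\setminus H$ is therefore nonempty. It is open and convex, and $\Lambda'\cap F\cap A\subseteq K_1$. From the definitions,

$$
J_{\Lambda'}(x)=J(x)-\inf_\xi\,\ln\mathbb E\big[e^{\xi^T(U-x)}1_{U\notin H}\big]. \tag{7}
$$

Fix $\xi$, and put $X=\xi^T(U-x)$ and $\mu=\mathbb E|X|$. The variable $X$ is log-concave with mean zero. So $\mathbb E\max(X,0)=\mu/2$, and the Cauchy–Schwarz inequality gives $\mathbb E[|X|1_{U\in H}]\le C_0\mu\sqrt p$. Take $\Delta$ large enough that $C_0\sqrt p\le1/4$.

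If $\mu\ge4$, the inequality $e^X\ge\max(X,0)$ shows that the expectation in (7) is at least $\mu/4\ge1$. If $\mu<4$, the inequality $e^X\ge1+X$ shows that it is at least $1-p-4C_0\sqrt p$. Hence there is an absolute constant $\Delta_0>0$ such that

$$
J_{\Lambda'}(x)\le J(x)+e^{-(\Delta+1)/4}\qquad\text{for }\Delta\ge\Delta_0. \tag{8}
$$

In that case $J_{\Lambda'}(x)$ is finite, so $x\in\Lambda'$ and $(\Lambda',F,A,x)$ is a witness for $K_1$.

Put $\kappa=\min\{1/4,\ \ln2/(\Delta_0+1)\}$. If $\Delta<\Delta_0$, then by (6) each term on the left of the lemma is at least $e^{-\kappa\phi}/2$. If $\Delta\ge\Delta_0$, then by (6) and (8) their sum is at least

$$
e^{-\kappa\phi}\big(1-e^{-(\Delta+1)/4}+e^{-\kappa(\Delta+1)}\big)\ge e^{-\kappa\phi}.\qquad\text{q.e.d.}
$$

The next theorem involves no objective function. The factor $\sqrt{\ln\lambda}$ in its radius is what will put $n$ in the base of the lower bound.

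THEOREM 2. *There is an absolute constant $C_1$ with the following property. For every $\lambda\ge e^2$, every branching tree of size $N$ with root $\Omega$ has a leaf that contains a translate of*

$$
C\big(V,\tfrac12\sqrt{\lambda\ln\lambda}\big)
$$

*for some subspace $V$ of codimension at most $C_1\lambda\ln N$.*

*Proof.* The case $N=1$ is trivial, so let $N\ge2$. By Lemma 4, the sum of $e^{-\kappa\Phi(K)}$ over the leaves is at least 1, and empty leaves contribute nothing. So some leaf $K$ has a witness $(\Lambda,F,A,x)$ of cost at most $\phi=(2/\kappa)\ln N$.

We first find a large symmetric part of $\Lambda$ about $x$, by the entropy argument of Milman and Pajor [16]. The function

$$
G(u)=\gamma\{h:\ u+h/\sqrt2\in\Lambda,\ u-h/\sqrt2\in\Lambda\}
$$

is a marginal of a log-concave function, so it is log-concave. For two independent points with distribution $\gamma$, the midpoint is independent of the difference divided by $\sqrt2$, and the latter has distribution $\gamma$. Let $\gamma'$ be the distribution of that midpoint.

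Now let $\bar U$ be the midpoint of two independent points with distribution $\nu_x$, and put $\theta=\nabla J_\Lambda(x)$. The density of $\bar U$ with respect to $\gamma'$ is $e^{2\theta^Tu-2\psi_\Lambda(\theta)}G(u)$. Relative entropy is nonnegative and $\mathbb E\bar U=x$, so Jensen's inequality gives

$$
0\le2J_\Lambda(x)+\mathbb E\ln G(\bar U)\le2\phi+\ln G(x).
$$

Thus the open symmetric convex set $R=\{h:x\pm h/\sqrt2\in\Lambda\}$ has $\gamma(R)\ge e^{-2\phi}$.

Next we find a ball in a section of $R$, by a greedy selection of Dvoretzky–Rogers type. Put $\rho=\sqrt{(\ln\lambda)/2}\ge1$ and $V_0=\mathbb R^n$. Suppose $V_{i-1}$ contains a point $h_i\notin R$ with $|h_i|\le\rho\sqrt\lambda$. By separation there is a vector $a_i$ with $|a_i^Th|<a_i^Th_i$ for all $h\in R$. Its projection onto $V_{i-1}$ is nonzero, and we scale $a_i$ so that this projection has length 1. Then $|a_i^Th|<\rho\sqrt\lambda$ on $R$. Put $V_i=V_{i-1}\cap a_i^\perp$ and continue.

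Under $\gamma$, conditionally on $a_1^Th,\dots,a_{i-1}^Th$, the variable $a_i^Th$ is normal with variance $\lambda$. A standard normal variable exceeds $\rho\ge1$ in absolute value with probability at least $e^{-2\rho^2}=1/\lambda$, and a nonzero mean only increases this probability. After $i$ steps, therefore,

$$
e^{-2\phi}\le\gamma(R)\le(1-1/\lambda)^i .
$$

So the selection stops at some $i\le2\lambda\phi$. At that point $R$ contains every $h\in V_i$ with $|h|\le\rho\sqrt\lambda$.

Finally, let

$$
V=V_i\cap(A-x)\cap\{h:h_j=0\text{ whenever }|x_j|>\tfrac12\}.
$$

Since $|x|^2\le2\lambda\phi$, the codimension of $V$ is at most $2\lambda\phi+\phi+8\lambda\phi\le11\lambda\phi$. Let $h\in V$ with $|h|_\infty\le\frac12$ and $|h|\le\frac12\sqrt{\lambda\ln\lambda}$. Then $\sqrt2\,h\in R$, so $x+h\in\Lambda$. Also $x+h\in A$. Moreover $x+h\in F$, because $x+h\in\Omega$ and $h$ vanishes on the coordinates fixed by $F$. Hence $x+h\in K$, and $C_1=22/\kappa$ suffices. q.e.d.

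We can now prove the main result.

THEOREM 3. *There is an absolute constant $c>0$ with the following property. Let $B$ satisfy (a) and (b) of Lemma 3, as all but a vanishing fraction of sign matrices do. Let $D\ge2$ and $\sqrt{500/n}\le\epsilon\le c/D$. Then every $(\epsilon,D)$-certificate for problem E has size*

$$
N\ge(\epsilon^2n)^{c/(D\epsilon)^2}.
$$

*Proof.* Put $r=80D\epsilon\sqrt s/\eta$. If $c\le\eta/80$, then $12\le r\le\sqrt s$. Define $\lambda>e^2$ by $\lambda\ln\lambda=4r^2$.

Suppose that $C_1\lambda\ln N\le\eta s$. By Theorem 2, some leaf contains $x+C(V,r)$ with $\operatorname{codim}V\le\eta s$. Apply Lemma 3(b) to

$$
V'=\{w:(w,0)\in V\},\qquad V''=\{z:(0,z)\in V\},
$$

and put

$$
Z=-\frac r{\sqrt s}\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}.
$$

This matrix has range in $V$, $|Z|_\infty\le1$ and $\|Z\|\le r$. So (2) holds by Lemma 2. Also

$$
\langle Q,Z\rangle\le-2\eta rs^{3/2}=-160D\epsilon s^2,
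$$

which is (4). This is impossible at a leaf of a certificate. Consequently

$$
\ln N>\frac{\eta s}{C_1\lambda}=\frac{\eta s\ln\lambda}{4C_1r^2}=\frac{\eta^3\ln\lambda}{25600\,C_1D^2\epsilon^2}.
$$

Since $\lambda^2\ge4r^2\ge\epsilon^2n$, we have $\ln\lambda\ge\frac12\ln(\epsilon^2n)$, and the theorem follows. q.e.d.

## 6. Concluding Remarks

For a fixed small $\epsilon$, the method of [2] needs exponentially many nodes on dense problems. Moving the branching from $x$ to the auxiliary variables already present in its formulation reduces this to $(n(P+1))^{O(1/\epsilon^2)}$. Theorem 3 shows that arbitrary hyperplanes and RLT of any fixed order, even used together, can improve the worst-case exponent of $n$ only by a constant factor. Proposition 1 shows that on the hard example the growth with $n$ is forced by the tree structure, since boundedly many overlapping cells give the same accuracy.

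The restriction to products of valid linear inequalities is essential. On problem E the eigenvalue estimate $f(x)\ge-n\|B\|$ already meets the tolerance at the root. Theorem 3 therefore measures how much branching it takes to replace one such estimate. We have not determined the best constant in the exponent or its exact dependence on $D$, and we have not tested the algorithm of Section 3 numerically.
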